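# ADOPT Without an Oracle: Minimax Rates for Additive Optimal Transport Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The additive optimal transport regression model (ADOPT) of Song and Müller describes a random object by composing $p$ transport maps, one for each predictor. The existing theory gives consistency for one map, without a rate, when the other maps are known and the noise vanishes asymptotically. We remove both restrictions and determine the optimal rate. In nonpositively curved spaces whose transports form a group, and under a complexity condition that allows infinite dimension, all maps can be estimated together at the univariate rate $n^{-\beta/(2\beta+1)}$. This holds for every smoothness $\beta>0$, every fixed $p$, and noise of fixed size. The transports need not commute. For distributions with the Wasserstein metric and for symmetric positive definite (SPD) matrices, the unknown design density only needs to be bounded above and below, and we prove a matching lower bound. The estimator is new. We show that the original transport backfitting can be inconsistent under fixed noise, even with an oracle.

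## 1 INTRODUCTION

We consider the regression of a random object $Y$ in a geodesic space $(\mathcal M,d)$ on a predictor $\mathbf X\in[0,1]^p$. Distributions and covariance matrices are typical responses. Local Fréchet regression (Petersen and Müller, 2019) applies to such data, but its rate deteriorates as $p$ grows. For scalar responses, an additive structure restores the univariate rate (Stone, 1985).

Song and Müller (2026) proposed to replace the sum of component functions by a composition of transports $T_1(x_1),\ldots,T_p(x_p)$. Their Theorem 1 states that transport backfitting satisfies
$$d\big(\hat T_j(x_j)(\nu),T_j(x_j)(\nu)\big)=o_P(1).$$
It assumes that every $T_k$ with $k\ne j$ is known. Unless the transports commute, it also needs their condition (A4), under which the noise tends to zero as $n\to\infty$. This leaves open whether the model can be fitted from noisy data alone, and whether it avoids the curse of dimensionality.

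We answer both questions.

- Theorem 1 estimates all transports at the pointwise rate $n^{-\beta/(2\beta+1)}$ and the uniform rate $(\log n/n)^{\beta/(2\beta+1)}$, with no oracle and no small error condition. For distributions, the transports only need to be bi-Lipschitz in their spatial argument, however large $\beta$ is.
- Theorem 2 shows that the pointwise rate cannot be improved, even with an oracle.
- Theorem 3 removes the oracle and (A4) from the consistency statement without any curvature or complexity condition.
- Proposition 1 shows that (A4) cannot be removed for the original algorithm.

The main observation is that the assumption defining geodesic transports makes Fréchet means commute with composition on the right. They do not, in general, commute with composition on the left. We therefore remove the transports acting before $T_j$ by composition, and average out those acting after $T_j$. A doubly robust correction handles dependence among the predictors, and repeating it contracts the error.

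**Outline of the paper**: Section 2 discusses earlier work and Section 3 gives the geometric background. Section 4 contains the model, the estimator and the results. The full conditions and all proofs are in the Supplement.

## 2 RELATED WORK

Scalar additive models can be fitted by marginal integration (Linton and Nielsen, 1995) or smooth backfitting (Mammen et al., 1999). Smooth backfitting has been extended to Hilbert spaces (Jeon and Park, 2020), densities (Han et al., 2020) and Lie groups (Lin et al., 2023). In these extensions the components are added in a linear space.

The closest recent result is due to Choi et al. (2026), who obtain pointwise and uniform rates for additive Fréchet regression. Their target minimizes the additive projection of $\mathbb E\{d^2(Y,\omega)\mid\mathbf X\}$. When transports do not commute, this target generally differs from the ADOPT regression function; Section B.4 gives an example. Transport models with object-valued predictors were studied by Ghodrati and Panaretos (2022), Zhu and Müller (2023, 2025) and Chen et al. (2026). The group structure of Wasserstein transports appears in Zhu and Müller (2023). We know of no earlier rate, or consistency result without an oracle, for noncommutative ADOPT.

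Our estimator borrows several ideas. The correction is a form of augmented inverse probability weighting (Robins et al., 1994), developed for continuous treatments by Kennedy et al. (2017). Bhattacharjee et al. (2025) give a version for random objects, and Zhou (2026) applies such corrections to a squared distance loss. Choosing weights to minimize a worst-case imbalance follows Hirshberg and Wager (2021). The use of the quadruple inequality to obtain rates follows Schötz (2019). Our contributions are the triangular representation in Section 4.1 and an iteration in which no nuisance estimator has to converge at a prescribed rate.

## 3 PRELIMINARIES

### 3.1 Fréchet means

Let $(\mathcal M,d)$ be separable and uniquely geodesic, and let $\gamma_{a,b}:[0,1]\to\mathcal M$ be the geodesic from $a$ to $b$. The Fréchet mean $\mathbb E_\oplus Z$ minimizes $\omega\mapsto\mathbb Ed^2(Z,\omega)$.

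We use the following facts about Hadamard spaces, that is, complete CAT(0) spaces (Sturm, 2003, Sections 2, 4 and 6). A bounded random element $Z$ has a unique Fréchet mean, which lies in every closed convex set containing $Z$ almost surely. Moreover,
$$\mathbb Ed^2(Z,\omega)-\mathbb Ed^2(Z,\mathbb E_\oplus Z)\ge d^2(\omega,\mathbb E_\oplus Z),\tag{1}$$
$$d(\mathbb E_\oplus Z,\mathbb E_\oplus Z')\le\mathbb Ed(Z,Z'),\tag{2}$$
$$|d^2(y,\omega)-d^2(y',\omega)-d^2(y,\omega')+d^2(y',\omega')|\le2d(y,y')d(\omega,\omega').\tag{3}$$
For independent copies $Z_i$ of $Z$, the inductive means $\bar Z_1=Z_1$, $\bar Z_k=\gamma_{\bar Z_{k-1},Z_k}(1/k)$ converge in probability to $\mathbb E_\oplus Z$.

### 3.2 Geodesic optimal transport

Transports are the maps $T_{a,b}=\Gamma(a,b,\cdot)$ defined by a function $\Gamma:\mathcal M^3\to\mathcal M$. We write $\mathcal T$ for the set of all transports. The first assumption is the ubiquity assumption of Zhu and Müller (2025).

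**Assumption 1** For all $a,b,c\in\mathcal M$ and $s\in[0,1]$, we have $\Gamma(a,\gamma_{a,b}(s),c)=\gamma_{c,\Gamma(a,b,c)}(s)$.

**Assumption 2** The set $\mathcal T$ is a group under composition, and $T_{a,b}$ is its only element that maps $a$ to $b$.

Song and Müller do not state Assumption 2. It does underlie the proof of their Lemma 1, which treats compositions as elements of $\mathcal T$ and identifies a transport from its value at one point.

Fix a base point, denoted by $\mathrm{id}$, and identify $a\in\mathcal M$ with $T_{\mathrm{id},a}$. Then $\mathcal M$ is a group with product $ab=T_{\mathrm{id},a}(b)$, and $\Gamma(a,b,c)=ba^{-1}c$. Assumption 1 becomes
$$\gamma_{a,b}(s)\,c=\gamma_{ac,bc}(s).\tag{4}$$
We impose regularity only on bounded sets $\mathcal M_r$, $r>0$, that exhaust $\mathcal M$.

**Example 1 (Distributions with the Wasserstein metric)** Let $\mathcal M$ consist of the distributions on $[0,1]$ with densities bounded away from zero and infinity, represented by their quantile functions. The metric is the $L^2$ distance, $\mathrm{id}$ is the uniform distribution, and $ab=a\circ b$. The set $\mathcal M_r$ consists of the increasing bijections of $[0,1]$ with difference quotients in $[\exp(-r),\exp(r)]$. This space is infinite dimensional and noncommutative.

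**Example 2 (SPD matrices with the log-Cholesky metric)** The strictly lower triangular part of the Cholesky factor, together with the logarithm of its diagonal, gives an isometry onto a Euclidean space. Transports are translations. We let $\mathcal M_r$ be the closed ball of radius $r$ around the identity matrix.

**Example 3 (SPD matrices with the affine-invariant metric)** Let $d(S_1,S_2)=\|\log(S_1^{-1/2}S_2S_1^{-1/2})\|_F$. With Cholesky factors $L_k$, put
$$\Gamma(S_1,S_2,S_3)=(L_3L_1^{-1})S_2(L_3L_1^{-1})^{\mathrm T}.$$
As a function of $S_2$, this is an isometry sending $S_1$ to $S_3$, which gives Assumption 1. The transport $T_{S_1,S_2}$ acts by $L_3\mapsto L_3L_1^{-1}L_2$, which gives Assumption 2. We again take closed balls around the identity for $\mathcal M_r$. This space is curved and noncommutative.

## 4 ADDITIVE OPTIMAL TRANSPORT REGRESSION WITHOUT AN ORACLE

### 4.1 Population Model

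In group notation, the ADOPT model is
$$Y=\varepsilon\,m(\mathbf X),\qquad m(\mathbf x)=T_p(x_p)\cdots T_1(x_1)\,\mu,\tag{5}$$
where $\varepsilon$ is independent of $\mathbf X$ and $\mathbb E_\oplus\varepsilon=\mathbb E_\oplus T_j(X_j)=\mathrm{id}$. Lemma 1 in the Supplement deduces from (4) that
$$\mathbb E_\oplus(Zc)=(\mathbb E_\oplus Z)\,c\qquad\text{for every fixed }c\in\mathcal M.\tag{6}$$
Thus our centering is equivalent to the parametrization $T_j(x)=T_{\mathbb E_\oplus g_j(X_j),\,g_j(x)}$ of Song and Müller. We leave $\mu$ free, which includes their choice $\mu=\mathbb E_\oplus Y$.

Let $X_1^*,\ldots,X_p^*$ be independent of each other and of $\varepsilon$, with the same marginal laws as $X_1,\ldots,X_p$. For $1\le j\le p$, define
$$V_j=\varepsilon\,T_p(X_p^*)\cdots T_{j+1}(X_{j+1}^*),\qquad\mu_j=(\mathbb E_\oplus V_j)^{-1},\qquad b_j(x)=\mu_j^{-1}T_j(x)\mu_{j-1},$$
with $\mu_0=\mu$. Put $B_j(\mathbf x)=b_j(x_j)\cdots b_1(x_1)$ and $B_0=\mathrm{id}$. Since $\mu_p=\mathrm{id}$, we have $m=B_p$, and
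$$\varepsilon\,m(\mathbf x)B_{j-1}(\mathbf x)^{-1}=\varepsilon\,T_p(x_p)\cdots T_j(x_j)\mu_{j-1}.\tag{7}$$
By (6),
$$b_j(x)=\mathbb E_\oplus\{V_jT_j(x)\mu_{j-1}\}.\tag{8}$$
Equations (7) and (8) determine $b_1,\ldots,b_p$ one after another. The transports are then recovered in reverse order, again by (6):
$$\mu_{j-1}=\mathbb E_\oplus\{\mu_jb_j(X_j)\},\qquad T_j(x)=\mu_jb_j(x)\mu_{j-1}^{-1}.\tag{9}$$

### 4.2 Estimation

We observe $n$ independent copies of $(\mathbf X,Y)$. The conditions in Section A.1 require that $\mu,\varepsilon,T_j(x)\in\mathcal M_{r_0}$, that $\mathbf X$ has a density $f$ with values in $[1/F,F]$, and that each $T_j$ has smoothness $\beta$. The estimator uses $r_0$, $F$ and $\beta$.

Put $\alpha=\min(\beta,1)$, $\ell=\lceil\beta\rceil-1$ and $\mathcal K=\mathcal M_{(2p+1)r_0}$. The set $\mathcal K$ contains all $\mu_j$ and $b_j(x)$. For $q\in[2,2+\log n]$, let
$$h^{-1}=\lceil(n/q)^{1/(2\beta+1)}\rceil,\qquad\delta=h^\beta,\qquad J=h^{-1}\lceil h^{1-\beta/\alpha}\rceil.$$
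Divide $[0,1]$ into *bins* of length $h$, and subdivide these into *cells* of length $1/J$. Let $\mathcal G$ be the set of cell midpoints and $I_x$ the bin containing $x$. With orthonormal Legendre polynomials $P_0,\ldots,P_\ell$ on $I_x$, set
$$K_x(s)=1(s\in I_x)\sum_{k=0}^{\ell}P_k(x)P_k(s).$$
Then $|K_x|\le(\ell+1)^2/h$, and $\int K_xP=P(x)$ for polynomials $P$ of degree at most $\ell$.

We perform $t_*=\lceil\log_2n\rceil$ sweeps through $j=1,\ldots,p$. Step $(t,j)$ uses
$$N=N_t=\left\lfloor\frac{n}{4p(p+1)(t_*+1-t)^2}\right\rfloor$$
new blocks of $p+1$ observations. All steps together use fewer than $n/2$ observations. We reserve two further samples of size $\lfloor n/4\rfloor$, a *pilot sample* and a *centering sample*.

At step $(t,j)$, write $\tilde b_k$ for the estimates from sweep $t-1$, and $\hat b_k$ for those from sweep $t$. Put
$$\tilde m(\mathbf x)=\tilde b_p(x_p)\cdots\tilde b_1(x_1),\qquad\hat B(\mathbf x)=\hat b_{j-1}(x_{j-1})\cdots\hat b_1(x_1).$$
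Block $i$ supplies three things:

- an observation $(\mathbf X_i,Y_i)$;
- a residual $\tilde\varepsilon_i=Y_i'\,\tilde m(\mathbf X_i')^{-1}$, computed from a second observation;
- a vector $\mathbf X_i^*$ whose coordinates $k\ne j$ are taken from the remaining $p-1$ observations, one from each, and whose $j$th coordinate is an independent uniform variable.

With $\rho_\omega(y,\mathbf x)=d^2(y\hat B(\mathbf x)^{-1},\omega)$, define
$$\begin{aligned}\hat M_x(\omega)=\frac1N\sum_{i=1}^N\Big[&K_x(X_{ij})\,w_i\big\{\rho_\omega(Y_i,\mathbf X_i)-\rho_\omega(\tilde\varepsilon_i\tilde m(\mathbf X_i),\mathbf X_i)\big\}\\&+K_x(X_{ij}^*)\,\rho_\omega(\tilde\varepsilon_i\tilde m(\mathbf X_i^*),\mathbf X_i^*)\Big].\end{aligned}\tag{10}$$
The second line simulates (8) from the current fit, and the first line corrects its error. The ideal weights are $W_j(\mathbf X_i)$, where $W_j(\mathbf x)=\prod_{k\ne j}f_k(x_k)/f(\mathbf x)\le F^p$ and the $f_k$ are the marginal densities. We consider two feasible choices.

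**(a) Balancing weights.** For a real function $g$ on $[0,1]^p$ and maps $u,v:[0,1]^p\to\mathcal M$, put
$$\Delta_x(w,g)=\frac1N\sum_{i=1}^N\{K_x(X_{ij})w_ig(\mathbf X_i)-K_x(X_{ij}^*)g(\mathbf X_i^*)\},$$
$$Q_{u,v,\omega,\omega'}(\mathbf z)=(\rho_\omega-\rho_{\omega'})(u(\mathbf z),\mathbf z)-(\rho_\omega-\rho_{\omega'})(v(\mathbf z),\mathbf z),$$
$$D_x(w;u,v)=\sup_{\omega,\omega'\in\mathcal K}\frac{|\Delta_x(w,Q_{u,v,\omega,\omega'})|}{d(\omega,\omega')+\delta}.$$
Let $\kappa=\min(1,1/\beta)/3$. Let $\mathcal N$ be a smallest $\delta^{1+\kappa}$-net of $\mathcal M_{(2p+1)^2r_0}$, a set that contains $\mathcal K$ and all residuals. Define two finite families of pairs of maps,
$$\mathcal P_0=\{(a\,\chi_p(z_p)\cdots\chi_1(z_1),\ a'\tilde m)\},\qquad\mathcal P_1=\{(a\,\tilde m^{\chi},\ a\,\tilde m)\}.$$
Here $a,a'$ range over $\mathcal N$, and $\chi,\chi_k$ range over the $\mathcal N$-valued functions that are constant on cells. The map $\tilde m^\chi$ is $\tilde m$ with $\tilde b_j$ replaced by $\chi$. With $d_\infty$ the supremum distance and $0/0=0$, let
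$$\Lambda(w)=\max_{(u,v)\in\mathcal P_0}\frac{J^{-1}\sum_{x\in\mathcal G}D_x(w;u,v)}{d_\infty(u,v)}+\max_{(u,v)\in\mathcal P_1}\max_{x\in\mathcal G}\frac{D_x(w;u,v)}{d_\infty(u,v)}.$$
We take the minimizer of least norm of this convex function on $[0,F^p]^N$.

**(b) Histogram weights.** Compute a histogram of the pilot sample on $\lceil n^{1/(2p)}\rceil^p$ equal cubes, and truncate it to $[1/F,F]$. Substitute it and its marginal integrals into $W_j$ to get $\hat W_j$. Take $w_i=\hat W_j(\mathbf X_i)$.

**Algorithm 1 (Iterated transport integration)**

1. Start from the estimates $b_j\equiv\mathrm{id}$.
2. For $t=1,\ldots,t_*$ and $j=1,\ldots,p$, compute the weights. For each $x\in\mathcal G$, let $\hat b_j(x)$ be the first element of a fixed dense sequence in $\mathcal K$ at which (10) is within $\delta^2$ of its infimum over $\mathcal K$. Extend $\hat b_j$ as a constant on each cell.
3. Put $\hat\mu_p=\mathrm{id}$. For $j=p,\ldots,1$, let $\hat\mu_{j-1}$ be the sample Fréchet mean of $\hat\mu_j\hat b_j(X_{ij})$ over the centering sample.
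4. Return $\hat T_j(x)=\hat\mu_j\hat b_j(x)\hat\mu_{j-1}^{-1}$, $\hat\mu=\hat\mu_0$ and $\hat m(\mathbf x)=\hat b_p(x_p)\cdots\hat b_1(x_1)$.

We write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. Conditions (C1)–(C6) are stated in Section A.1. The geometric ones, (C1), (C2) and (C5), hold in all three examples.

**Theorem 1** *Suppose that Assumptions 1 and 2 and conditions (C1)–(C4) hold. Use either (a) balancing weights, under the entropy bound (C5), or (b) histogram weights, under the continuity condition (C6) on $f$. For every $r>0$ there are constants $C$ and $n_0$ such that, for $n\ge n_0$ and $2\le q\le2+\log n$,*
$$\max_j\sup_{x\in[0,1]}\Big\|\sup_{\nu\in\mathcal M_r}d\big(\hat T_j(x)(\nu),T_j(x)(\nu)\big)\Big\|_q\le C\Big(\frac qn\Big)^{\beta/(2\beta+1)}.$$
*The same bound holds for $d(\hat\mu,\mu)$ and $d(\hat m(\mathbf x),m(\mathbf x))$. The choice $q=2$ gives mean squared error $O(n^{-2\beta/(2\beta+1)})$. The choice $q=2+\log n$ gives*
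$$\mathbb E\max_j\sup_{x\in[0,1]}\sup_{\nu\in\mathcal M_r}d\big(\hat T_j(x)(\nu),T_j(x)(\nu)\big)\le C\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)}.$$
*The constants depend only on $p$, $r$, the space and the quantities in the conditions.*

For distributions, the noise need not be a transport or be independent of the predictors.

**Corollary 1** *In Example 1, let $\mu,T_j(x)\in\mathcal M_{r_0}$, $\mathbb E_\oplus T_j(X_j)=\mathrm{id}$ and $1/F\le f\le F$. Suppose that the functions $x\mapsto T_j(x)(v)$, $v\in[0,1]$, lie in a fixed $\beta$-Hölder ball. Let $Y$ be any random distribution on $[0,1]$ with conditional Fréchet mean $m(\mathbf X)$. Then the bounds of Theorem 1 hold for Algorithm 1 with balancing weights and $\tilde\varepsilon_i=\mathrm{id}$.*

**Theorem 2** *In each of Examples 1–3, fix $j$, $x_0\in[0,1]$, $\nu\in\mathcal M$ and the constants in (C3) and (C4). There is $c>0$ such that, for large $n$,*
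$$\inf_{\hat\nu}\sup\ \mathbb Ed^2\big(\hat\nu,T_j(x_0)(\nu)\big)\ge c\,n^{-2\beta/(2\beta+1)}.$$
*The infimum is over all estimators and the supremum is over the models satisfying (C3) and (C4). The bound remains valid when the design is uniform and both the noise law and all $T_k$ with $k\ne j$ are known.*

Consistency needs much less. Call $\nu$ a *well-separated mean* of $Z$ if $\inf_{d(\omega,\nu)>s}\mathbb Ed^2(Z,\omega)>\mathbb Ed^2(Z,\nu)$ for all $s>0$. Write $m_j(\mathbf x)=T_j(x_j)\circ\cdots\circ T_1(x_1)(\mu)$ and $m_0=\mu$.

**Theorem 3** *Let $\mathcal M$ be bounded and separable, and let $\Gamma$ be Lipschitz. Let $Y=\varepsilon(m_p(\mathbf X))$, where $\varepsilon\in\mathcal T$ is independent of $\mathbf X$, the support of $\mathbf X$ is $[0,1]^p$, and each $x\mapsto T_j(x)(\nu)$ is continuous. Suppose that every $\nu$ is a well-separated mean of $\varepsilon(\nu)$ and of each $T_j(X_j)(\nu)$. Then there are estimators, based only on the data, with $d(\hat m_j(\mathbf x),m_j(\mathbf x))=o_P(1)$ for all $j$ and $\mathbf x$. Under Assumption 2, they yield estimators with*
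$$\sup_{\nu\in\mathcal M}d\big(\hat T_j(x)(\nu),T_j(x)(\nu)\big)=o_P(1)\qquad\text{for all }j\text{ and }x.$$

The Lipschitz condition and the condition on $T_j(X_j)(\nu)$ are (A5) and (A6) of Song and Müller. The last result explains why we changed their estimator.

**Proposition 1** *In Example 1 with $p=2$, there is a model satisfying (C1)–(C6) for every $\beta$ in which oracle transport backfitting is inconsistent. For a compactly supported Lipschitz symmetric density as kernel, and any bandwidth with $h\to0$ and $nh/\log n\to\infty$, its error in estimating $T_1(1/2)(\mathrm{id})$ converges in probability to a positive constant.*

## 5 DISCUSSION

Under the conditions of Theorem 1, ADOPT avoids the curse of dimensionality. Noncommutativity, fixed noise and not knowing the other components leave the rate unchanged.

The rates require nonpositive curvature and Assumption 2, so they do not cover spheres. The estimator does not adapt to $\beta$, and the constants may grow quickly with $p$. The balancing criterion has exponentially many terms and serves to determine the minimax rate. The histogram weights are simple to compute but need a continuous design density. We have not studied finite-sample performance.

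---

# Supplementary Materials

## A Technical Details

### A.1 Assumptions

**(C1)** The sets $\mathcal M_r$ increase to $\mathcal M$ and satisfy $\mathrm{id}\in\mathcal M_r=\mathcal M_r^{-1}$ and $\mathcal M_r\mathcal M_s\subset\mathcal M_{r+s}$. Each $\mathcal M_r$ is bounded and convex, and is a Hadamard space under $d$. The map $\Gamma$ is Lipschitz on each $\mathcal M_r^3$.

**(C2)** For each $r$ there is $C_r$ such that, for all $b,y_1,\ldots,y_k\in\mathcal M_r$, real numbers $a_i$ and $s>0$,
$$\mathbb E\sup_{\omega\in\mathcal M_r,\ d(\omega,b)\le s}\Big|\sum_i\xi_ia_i\{d^2(y_i,\omega)-d^2(y_i,b)\}\Big|\le C_r\,s\Big(\sum_ia_i^2\Big)^{1/2},$$
where the $\xi_i$ are independent uniform random signs.

**(C3)** In model (5), $\mu$, $\varepsilon$ and all $T_j(x)$ lie in $\mathcal M_{r_0}$. The density of $\mathbf X$ satisfies $1/F\le f\le F$ on $[0,1]^p$.

**(C4)** For a constant $L_0>0$, $d(T_j(x),T_j(x'))\le L_0|x-x'|^\alpha$. If $\beta>1$, then for all $\nu,\omega,\omega'\in\mathcal K$ the function
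$$x\mapsto\mathbb E\{d^2(V_jT_j(x)\nu,\omega)-d^2(V_jT_j(x)\nu,\omega')\}\tag{S.1}$$
has an $\ell$th derivative that is $(\beta-\ell)$-Hölder with constant $L_0d(\omega,\omega')$.

Only one of the next two conditions is needed.

**(C5)** Each $\mathcal M_r$ has an $s$-net with at most $\exp(C_r/s)$ points, for $0<s\le1$.

**(C6)** The density $f$ has a given modulus of continuity, which the estimator need not know.

We now verify the conditions in the examples.

*Condition (C1).* In Example 1, $\mathcal M_r$ is a compact convex subset of $L^2$, and the set inclusions follow by multiplying difference quotients. On $\mathcal M_r$, a change of variables gives
$$d(ab,a'b')\le\exp(r)\,d(b,b')+\exp(r/2)\,d(a,a').$$
Inversion is Lipschitz as well, because $d(a^{-1},b^{-1})=d(a^{-1}bb^{-1},a^{-1}ab^{-1})$. In Examples 2 and 3, the space is a Hadamard manifold, $\Gamma$ is smooth, and balls are compact and convex. Right multiplication is an isometry, which gives the set inclusions.

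*Condition (C2).* On a bounded subset of a Hilbert space,
$$d^2(y,\omega)-d^2(y,b)=\|\omega-b\|^2-2\langle y-b,\omega-b\rangle,$$
and (C2) follows from the Cauchy–Schwarz inequality. This covers Examples 1 and 2. In Example 3, the process in (C2) is sub-Gaussian for the metric $4r(\sum a_i^2)^{1/2}d$. Since $\mathcal M_r$ is bi-Lipschitz equivalent to a Euclidean ball, Dudley's entropy bound gives (C2).

*Condition (C5).* This is the usual covering bound for Lipschitz functions on an interval in Example 1, and for finite-dimensional balls in the other examples.

*Condition (C4).* In Example 1, independence and centering give $\mathbb EV_j(v)=v$ for all $v$. Up to a term free of $x$, the function (S.1) therefore equals
$$2\int_0^1T_j(x)(\nu(v))\,\{\omega'(v)-\omega(v)\}\,dv.$$
So (C4) holds under the smoothness assumption of Corollary 1. In Examples 2 and 3, multiplication and $d^2$ are smooth, so (C4) holds for $\beta$-Hölder curves $T_j$.

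### A.2 Proof of Theorem 1

Constants $C$ may change from line to line and do not depend on $n$, $q$ or $t$. We take $n$ large. We replace $q$ by $q+2/(\alpha\kappa)$ without changing $h$. This increases the norms and changes $q$ by a bounded factor. Put
$$\sigma_t=(t_*+1-t)\delta,\qquad\eta=\delta^\kappa\log n,\qquad\eta'=\eta J^{1/q}.$$
Since $nh\asymp q\delta^{-2}$ and $J\asymp\delta^{-1/\alpha}$,
$$\sqrt{q/(N_th)}\le C\sigma_t,\qquad\eta'\le C\delta^{\kappa/2}\log n\to0.\tag{S.2}$$

All objects below lie in a set $\mathcal M_{r'}$ with $r'$ fixed. Products and inverses are Lipschitz there, because $ab=\Gamma(\mathrm{id},a,b)$ and $a^{-1}=\Gamma(a,\mathrm{id},\mathrm{id})$. In particular, $b_j$ varies by at most $C\delta$ on a cell. By (3),
$$|Q_{u,v,\omega,\omega'}(\mathbf z)|\le C\,d(u(\mathbf z),v(\mathbf z))\,d(\omega,\omega').\tag{S.3}$$

**Lemma 1** *Under Assumptions 1 and 2 and (C1), identity (6) holds for every random element $Z$ of some $\mathcal M_r$.*

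**Lemma 2** *Let $b\in\mathcal M_r$, and let $(a_i,Z_i)\in\mathbb R\times\mathcal M_r$ be conditionally independent given a $\sigma$-field. Let $G(\omega)$ be $\sum_ia_i\{d^2(Z_i,\omega)-d^2(Z_i,b)\}$ minus its conditional mean. Suppose that (C2) holds and $\sqrt q\,\|(\sum a_i^2)^{1/2}\|_{2q}\le C\sigma$ for a number $\sigma>0$. Then there is $\zeta\ge0$ with $\|\zeta\|_{2q}\le C$ such that*
$$|G(\omega)|\le\zeta\,\sigma^{1/2}\{d(\omega,b)+\sigma\}^{3/2}\qquad\text{for all }\omega\in\mathcal M_r.$$

Fix a step $(t,j)$, and let $\mathcal F$ be generated by the pilot sample and the earlier steps. The following errors are $\mathcal F$-measurable:
$$\mathcal E_1=\sum_k\int_0^1d(\tilde b_k,b_k),\qquad\mathcal E_\infty=\max_kd_\infty(\tilde b_k,b_k),\qquad U=\sum_{k<j}\int_0^1d(\hat b_k,b_k).$$
Let $\mathbb E'$ denote expectation over an independent copy $(\mathbf X',\varepsilon')$ of $(\mathbf X,\varepsilon)$, and over an independent residual $\tilde\varepsilon$ where one appears. Put $\tilde\varepsilon'=\varepsilon'm(\mathbf X')\tilde m(\mathbf X')^{-1}$. Given $\mathcal F$, the pair $(\varepsilon',\tilde\varepsilon')$ couples the laws of $\varepsilon_i$ and $\tilde\varepsilon_i$, and
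$$d(\varepsilon',\tilde\varepsilon')\le C\mathcal E_\infty,\qquad\mathbb E'd(\varepsilon',\tilde\varepsilon')\le C\mathcal E_1.\tag{S.4}$$
Define the remainder
$$R_x=\begin{cases}\mathbb E'D_x(w;\varepsilon'm,\tilde\varepsilon'\tilde m)&\text{in case (a)},\\[3pt]\sup|\hat W_j-W_j|\,\big\{\mathcal E_1+h^{-1}\int_{I_x}d(\tilde b_j,b_j)\big\}&\text{in case (b)}.\end{cases}$$

**Lemma 3** *For each $x\in\mathcal G$ there is $\Xi_x$ with $\|\Xi_x\|_q\le C\sigma_t$ such that*
$$d(\hat b_j(x),b_j(x))\le C(\Xi_x+U+R_x).$$
*The moment bound also holds conditionally on the pilot sample.*

**Lemma 4** *In case (a),*
$$\Big\|J^{-1}\sum_{x\in\mathcal G}R_x\Big\|_q\le C(\delta+\eta\|\mathcal E_\infty\|_q),\qquad\max_{x\in\mathcal G}\|R_x\|_q\le C(\delta+\|\mathcal E_1\|_q+\eta\|\mathcal E_\infty\|_q).$$

For the estimates from sweep $t$, put
$$e_t=\max_j\max_{x\in\mathcal G}\|d(\hat b_j(x),b_j(x))\|_q,\qquad\bar e_t=\max_j\Big\|J^{-1}\sum_{x\in\mathcal G}d(\hat b_j(x),b_j(x))\Big\|_q.$$
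Then $\bar e_t\le e_t\le C$. During sweep $t$,
$$\|\mathcal E_1\|_q\le C(\bar e_{t-1}+\delta),\qquad\|\mathcal E_\infty\|_q\le(pJ)^{1/q}e_{t-1}+C\delta.$$

*Case (a).* Average Lemma 3 over $\mathcal G$ and use the first bound of Lemma 4. Since $U$ involves only components $k<j$, induction on $j$ gives
$$\bar e_t\le C_1(\sigma_t+\eta'e_{t-1}).$$
Now $\|U\|_q\le C(\bar e_t+\delta)$, so Lemma 3 and the second bound of Lemma 4 give
$$e_t\le C_2(\sigma_t+\bar e_{t-1}+\eta'e_{t-1}).$$
Set $E_t=e_t+2C_2\bar e_t$. Because $\eta'\to0$, we obtain $E_t\le C\sigma_t+E_{t-1}/2$. Hence
$$e_{t_*}\le C2^{-t_*}+C\delta\sum_{k\ge1}k2^{1-k}\le C\delta.\tag{S.5}$$

*Case (b).* Condition on a pilot sample with $\max_j\sup|\hat W_j-W_j|\le\eta_0$, where $0<\eta_0\le1$. Then $\|R_x\|_q\le C\eta_0(e_{t-1}+\delta)$. Lemma 3 and induction on $j$ give $e_t\le C_3(\sigma_t+\eta_0e_{t-1})$, with $C_3\ge1$ independent of $\eta_0$. Taking $\eta_0=1/(2C_3)$ proves (S.5) conditionally.

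Each histogram cube has expected count at least $c\sqrt n$. By (C6) and Bernstein's inequality, the excluded pilot samples have probability at most $Cn\exp(-c\sqrt n)$. Errors are bounded and $q\le C\log n$, so these samples contribute $o(\delta)$ to the norms. Thus (S.5) holds unconditionally.

*Centering.* In both cases, $\|d(\hat b_j(x),b_j(x))\|_q\le C\delta$ for every $x\in[0,1]$. Let $\bar\mu_{j-1}$ be the sample Fréchet mean of $\mu_jb_j(X_{ij})$ over the centering sample, of size $n'$. Put $D=d(\bar\mu_{j-1},\mu_{j-1})$. By (1), (9) and Lemma 2 with $a_i=1/n'$ and $\sigma=\delta$,
$$D^2\le\zeta\delta^{1/2}(D+\delta)^{3/2}.$$
Therefore $D\le C(1+\zeta^2)\delta$ and $\|D\|_q\le C\delta$. By (2),
$$d(\hat\mu_{j-1},\bar\mu_{j-1})\le Cd(\hat\mu_j,\mu_j)+\frac C{n'}\sum_id(\hat b_j(X_{ij}),b_j(X_{ij})).$$
The centering sample is independent of $\hat b_j$, so the last term has norm at most $C\delta$. Downward induction gives $\|d(\hat\mu_j,\mu_j)\|_q\le C\delta$ for all $j$.

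The pointwise bounds now follow from (9) and the Lipschitz property of products and inverses. For the uniform bound, $\hat T_j$ is constant on cells and $T_j$ varies by at most $C\delta$ on each. Taking the maximum over $j$ and $\mathcal G$ costs a factor $(pJ)^{1/q}$, which is bounded when $q\ge\log n$. ∎

### A.3 Proof of Lemmas

We use the following consequence of Bernstein's inequality and the union bound. Suppose that each of $Z_1,\ldots,Z_k$ is an average of $N$ independent centered variables whose absolute values and variances are at most $Cv$. Then
$$\big\|\max_l|Z_l|\big\|_q\le C(\sqrt\lambda+\lambda),\qquad\lambda=v(q+\log k)/N.\tag{S.6}$$
At step $(t,j)$, define
$$A_x(g)=\frac1{Nh}\sum_i\{1(X_{ij}\in I_x)g(\mathbf X_i)+1(X_{ij}^*\in I_x)g(\mathbf X_i^*)\},\qquad\bar A=\max_{x\in\mathcal G}A_x(1).$$
By (C3) and (S.6) with $v=1/h$, we have $\|\bar A\|_q\le C$, also conditionally on $\mathcal F$.

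#### A.3.1 Proof of Lemma 1

The Fréchet mean of $Z$ in any larger set $\mathcal M_{r'}$ lies in the closed convex subset $\mathcal M_r$. It therefore does not depend on $r'$ and is the unique Fréchet mean in $\mathcal M$. The same applies to $Zc$.

Let $\bar Z_k$ be the inductive means of independent copies $Z_i$. By (4) and induction, $\bar Z_kc$ are the inductive means of the $Z_ic$. They converge in probability to $\mathbb E_\oplus(Zc)$. Right multiplication is continuous on $\mathcal M_r$, so they also converge to $(\mathbb E_\oplus Z)c$. ∎

#### A.3.2 Proof of Lemma 2

The Kahane–Khintchine inequality states that the $L^{2q}$ norm of a Rademacher sum in a Banach space is at most $C\sqrt q$ times its $L^1$ norm (Ledoux and Talagrand, 1991, Section 4.3). Apply conditional symmetrization, then this inequality given all $(a_i,Z_i)$, and then (C2). This yields
$$\Big\|\sup_{d(\omega,b)\le s}|G(\omega)|\Big\|_{2q}\le Cs\sigma\qquad(s>0).$$
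Put
$$\zeta=\sum_{k\ge0}2^{-3k/2}\sigma^{-2}\sup_{d(\omega,b)\le2^{k+1}\sigma}|G(\omega)|.$$
Then $\|\zeta\|_{2q}\le C\sum_k2^{-k/2}\le C$. For a given $\omega$, choose $k$ with $2^k\sigma\le d(\omega,b)+\sigma<2^{k+1}\sigma$. The $k$th term of $\zeta$ gives the claim. ∎

#### A.3.3 Proof of Lemma 3

Write $b=b_j(x)$ and $Q_i=Q_{\varepsilon_im,\,\tilde\varepsilon_i\tilde m,\,\omega,\,b}$. Adding and subtracting the loss at $\varepsilon_im(\mathbf X_i^*)$ gives
$$\hat M_x(\omega)-\hat M_x(b)=P(\omega)+H(\omega),$$
where
$$P(\omega)=\frac1N\sum_iK_x(X_{ij}^*)\,(\rho_\omega-\rho_b)(\varepsilon_im(\mathbf X_i^*),\mathbf X_i^*),$$
$$H(\omega)=\frac1N\sum_i\{K_x(X_{ij})w_iQ_i(\mathbf X_i)-K_x(X_{ij}^*)Q_i(\mathbf X_i^*)\}.$$

*The mean of $P$.* By (3), (C3) and $\int|K_x|\le C$, replacing $\hat B$ by $B_{j-1}$ changes $\mathbb E\{P(\omega)\mid\mathcal F\}$ by at most $CUd(\omega,b)$. After this replacement, (7) shows that the mean is $\int K_x\Phi$, where
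$$\Phi(s)=\mathbb E\{d^2(V_jT_j(s)\mu_{j-1},\omega)-d^2(V_jT_j(s)\mu_{j-1},b)\}.$$
We have $|\int K_x\Phi-\Phi(x)|\le C\delta d(\omega,b)$. For $\beta\le1$, this follows from (3) and (C4). For $\beta>1$, it follows from (C4), Taylor's theorem and the reproduction of polynomials by $K_x$. By (1) and (8), $\Phi(x)\ge d^2(\omega,b)$. Thus
$$\mathbb E\{P(\omega)\mid\mathcal F\}\ge d^2(\omega,b)-C(\delta+U)d(\omega,b).\tag{S.7}$$

*The mean of $H$.* In case (a), let $\mathcal F'$ be generated by $\mathcal F$ and all $\mathbf X_i,\mathbf X_i^*$ of this step. In case (b), let $\mathcal F'=\mathcal F$. Given $\mathcal F$, the pairs $(\varepsilon_i,\tilde\varepsilon_i)$ are i.i.d. and independent of these predictors. Each $Q_i$ is a function of $\varepsilon_i$ minus a function of $\tilde\varepsilon_i$. Its mean can therefore be computed under the coupling (S.4). Write $Q'=Q_{\varepsilon'm,\,\tilde\varepsilon'\tilde m,\,\omega,\,b}$.

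In case (a), the weights are $\mathcal F'$-measurable, so $\mathbb E\{H(\omega)\mid\mathcal F'\}=\mathbb E'\Delta_x(w,Q')$. In case (b), $\mathbf X_i^*$ has density $W_jf$, so
$$\mathbb E\{H(\omega)\mid\mathcal F'\}=\int K_x(z_j)\,(\hat W_j-W_j)(\mathbf z)\,\mathbb E'Q'(\mathbf z)\,f(\mathbf z)\,d\mathbf z.$$
Here $|\mathbb E'Q'(\mathbf z)|\le C\{\mathcal E_1+\sum_kd(\tilde b_k(z_k),b_k(z_k))\}d(\omega,b)$ by (S.3) and (S.4). In both cases,
$$|\mathbb E\{H(\omega)\mid\mathcal F'\}|\le CR_x\{d(\omega,b)+\delta\}.\tag{S.8}$$

*The fluctuations.* Together, $P-\mathbb E(P\mid\mathcal F)$ and $H-\mathbb E(H\mid\mathcal F')$ consist of five sums of the form in Lemma 2. Each has $\sum a_i^2\le C\bar A/(Nh)$. By (S.2), that lemma applies with $\sigma=\sigma_t$. Let $\zeta$ be the sum of the five resulting variables.

Put $D=d(\hat b_j(x),b)+\sigma_t$. Since $\hat M_x(\hat b_j(x))-\hat M_x(b)\le\delta^2$ and $\delta\le\sigma_t$, inequalities (S.7) and (S.8) give
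$$D^2\le C(\sigma_t+U+R_x)D+C\zeta\sigma_t^{1/2}D^{3/2}.$$
Hence $D\le C\{(1+\zeta^2)\sigma_t+U+R_x\}$. Take $\Xi_x=(1+\zeta^2)\sigma_t$. All bounds used here hold conditionally on the pilot sample. ∎

#### A.3.4 Proof of Lemma 4

We condition on $\mathcal F$ throughout and integrate at the end. The quantity $D_x(w;u,v)$ satisfies the triangle inequality in $(u,v)$. By (S.3), for every $w\in[0,F^p]^N$,
$$D_x(w;u,v)\le CA_x\big(d(u(\cdot),v(\cdot))\big).\tag{S.9}$$

Put $\Theta=\delta^{-1-\kappa}$. By (C5), $q+\log J+\log|\mathcal N|\le C\Theta$. We also have $N\ge cn/\log^2n$, $n\ge c\delta^{-2-1/\beta}$ and $1+1/\beta-1/\alpha=3\kappa$. Consequently,
$$J\Theta/N\le C\delta^{2\kappa}\log^2n=C\eta^2.\tag{S.10}$$

*Step 1: the optimal imbalance is small.* Let $w_i^0=W_j(\mathbf X_i)$. These weights are feasible, so $\Lambda(w)\le\Lambda(w^0)$. Each summand of $\Delta_x(w^0,g)$ has mean zero.

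By (S.3), moving $\omega$ and $\omega'$ to their nearest net points changes $Q_{u,v,\omega,\omega'}$ by at most $C\delta^{1+\kappa}d_\infty(u,v)$. It increases the denominator in $D_x$ by a factor of at most three. Up to that factor and an additive term $C\delta^\kappa\bar A$, we may therefore compute $\Lambda(w^0)$ with $\omega,\omega'\in\mathcal N$.

The first term of $\Lambda(w^0)$ is then a maximum over a pair in $\mathcal P_0$ and, for each $x\in\mathcal G$, a sign and two net points. There are at most $\exp(CJ\Theta)$ choices. Since $J^{-1}\sum_{x\in\mathcal G}|K_x(s)|\le C$, each choice gives an average of $N$ independent centered variables bounded by $C$. By (S.6) with $v=1$ and (S.10), this term has norm at most $C\eta$.

For the second term, fix $x$. Only the restrictions of $u$ and $v$ to $\{\mathbf z:z_j\in I_x\}$ enter $D_x$. There are at most $|\mathcal N|^{hJ+1}$ such restrictions. Replacing $d_\infty(u,v)$ by the supremum over this set can only increase the ratio. Including the choices of $x$, $\omega$ and $\omega'$, we obtain at most $\exp(ChJ\Theta)$ averages. Their summands have absolute value and variance at most $C/h$. By (S.6) with $v=1/h$, this term also has norm at most $C\eta$. Thus
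$$\|\Lambda(w)\|_q\le C\eta.\tag{S.11}$$

*Step 2: the averaged remainder.* Choose $\mathcal N$-valued functions $\chi_k$, constant on cells, with $d_\infty(\chi_k,b_k)\le C\delta$. Let $a$ and $a'$ be net points nearest to $\varepsilon'$ and $\tilde\varepsilon'$. Put $u=a\chi_p\cdots\chi_1$ and $v=a'\tilde m$. Then $(u,v)\in\mathcal P_0$, and
$$d_\infty(u,\varepsilon'm)+d_\infty(v,\tilde\varepsilon'\tilde m)\le C\delta,\qquad d_\infty(u,v)\le C(\delta+\mathcal E_\infty),$$
where the second bound uses (S.4). The triangle inequality and (S.9) give
$$J^{-1}\sum_{x\in\mathcal G}R_x\le C\delta\bar A+C\Lambda(w)(\delta+\mathcal E_\infty).$$
The first claim follows from (S.11).

*Step 3: the remainder at a point.* Put $u'=a'\tilde m^{\chi_j}$. Then $(u',v)\in\mathcal P_1$ and $d_\infty(u',v)\le C(\delta+\mathcal E_\infty)$. With $g(\mathbf z)=\sum_{k\ne j}d(\tilde b_k(z_k),b_k(z_k))$,
$$d(\varepsilon'm(\mathbf z),u'(\mathbf z))\le C\{\delta+d(\varepsilon',\tilde\varepsilon')+g(\mathbf z)\}.$$
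Apply the triangle inequality along $\varepsilon'm,\ u',\ v,\ \tilde\varepsilon'\tilde m$. By (S.4) and (S.9),
$$R_x\le C\{(\delta+\mathcal E_1)\bar A+A_x(g)+\Lambda(w)(\delta+\mathcal E_\infty)\}.$$
By (C3), $A_x(g)$ has mean at most $C\mathcal E_1$. We have $0\le g\le p\mathcal E_\infty$ and $q/(Nh)\le CJ\Theta/N$. Hence (S.6) and (S.10) bound the norm of its centered part by $C\eta\mathcal E_\infty$. Together with (S.11), this proves the second claim. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Corollary 1

Conditions (C1), (C2), (C4) and (C5) were verified in Section A.1. Conditional Fréchet means are conditional expectations of quantile functions, and $(\rho_\omega-\rho_b)(y,\mathbf x)$ is affine in $y$. Hence $\hat M_x(\omega)-\hat M_x(b)$ equals its value for the noiseless responses $m(\mathbf X_i)$, plus the sum
$$\frac1N\sum_iK_x(X_{ij})w_i\,(\rho_\omega-\rho_b)(Y_i,\mathbf X_i)$$
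centered conditionally on $\mathcal F'$.

Condition (C2) holds on the set of all quantile functions with values in $[0,1]$, so Lemma 2 applies to this additional sum. The rest of the proof of Theorem 1 applies with all noise maps and residuals equal to $\mathrm{id}$, in which case (S.4) is trivial. ∎

### B.2 Proof of Theorem 2

We use Le Cam's two-point method. In Example 1, let
$$\phi_s(v)=\frac{v\exp(\tau s)}{1-v+v\exp(\tau s)}.$$
In Examples 2 and 3, let $\phi_s$ be $\exp(\tau s)$ times the identity matrix. In each case $\phi_s\phi_{s'}=\phi_{s+s'}$. For small fixed $\tau>0$ and $|s|\le1$, we have $\phi_s\in\mathcal M_{r_0/4}$ and $d(\phi_s,\mathrm{id})\asymp|s|$.

Let $\xi$ have density $\cos^2(\pi s/2)$ on $[-1,1]$. Put $a=\mathbb E_\oplus\phi_\xi$ and $\varepsilon=\phi_\xi a^{-1}$. Take $\mathbf X$ uniform and $T_k\equiv\mathrm{id}$ for $k\ne j$. For $\theta:[0,1]\to[-1,1]$, set
$$g(x)=a\phi_{\theta(x)},\qquad\mu=\mathbb E_\oplus g(X_j),\qquad T_j(x)=g(x)\mu^{-1}.$$
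By (6), this is a model of the form (5). It satisfies (C3), and $Y=\phi_{\xi+\theta(X_j)}$.

Let $h=n^{-1/(2\beta+1)}$, and let $\psi$ be smooth and compactly supported with $\psi(0)=1$. Compare $\theta_0=0$ with $\theta_1(x)=c_0h^\beta\psi((x-x_0)/h)$. The $\beta$-Hölder norm of $\theta_1$ is at most $Cc_0$. The function (S.1) is the composition of $\theta$ with
$$s\mapsto\mathbb E\{d^2(\phi_{\xi+s}\mu^{-1}\nu,\omega)-d^2(\phi_{\xi+s}\mu^{-1}\nu,\omega')\}.$$
On $[-1,1]$, each derivative of this function is bounded by a constant times $d(\omega,\omega')$. Thus (C4) holds for small $c_0$.

The square root of the density of $\xi$ has a weak derivative with squared $L^2$ norm $\pi^2/4$. The squared Hellinger distance between single observations is therefore at most $(\pi^2/4)\int\theta_1^2\le Cc_0^2/n$. For small $c_0$, the total variation distance between the two samples is at most $1/2$.

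Under $\theta_0$, we have $T_j(x_0)(\nu)=\nu$. Under $\theta_1$, we have $d(g(x_0),a)\ge ch^\beta$, whereas $d(\mu,a)\le Ch^{\beta+1}$ by (2). Right multiplication by $\nu^{-1}\mu$ is Lipschitz and maps the pair $(T_j(x_0)\nu,\nu)$ to $(g(x_0),\mu)$. The two targets are therefore at least $c'h^\beta$ apart for large $n$. Under one of the two models, any estimator errs by at least $c'h^\beta/2$ with probability at least $1/4$. ∎

### B.3 Proof of Theorem 3

We start with a general fact. Let $Z_1,\ldots,Z_k$ be i.i.d. with well-separated mean $z$, and suppose that $k^{-1}\sum_id(\hat Z_i,Z_i)=o_P(1)$ as $k\to\infty$. Then every $o(1)$-minimizer of $k^{-1}\sum_id^2(\hat Z_i,\cdot)$ converges in probability to $z$.

Indeed, the functions $d^2(\cdot,\omega)$ are uniformly bounded and uniformly Lipschitz. Empirical measures on a separable space converge in the bounded Lipschitz metric (Dudley, 2002, Theorems 11.3.3 and 11.4.1). The criterion therefore converges uniformly to $\mathbb Ed^2(Z_1,\cdot)$, and separation gives the claim. Below, all sample means are $1/n$-minimizers chosen from a fixed dense sequence.

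Split the sample into $p+1$ parts of nearly equal size, numbered $0,\ldots,p$. Let $\hat m_p(\mathbf x)$ be the sample mean of the responses at the $\lceil\sqrt n\rceil$ nearest neighbors of $\mathbf x$ in part $0$, with ties broken by index. By the support assumption, their largest distance from $\mathbf x$ tends to zero in probability. Their noise maps are i.i.d. and uniformly Lipschitz, and $m_p$ is continuous. The general fact with $Z_i=\varepsilon_i(m_p(\mathbf x))$ shows that $\hat m_p(\mathbf x)$ is consistent.

For $j=p,\ldots,1$, let $\hat m_{j-1}(x_1,\ldots,x_{j-1})$ be the sample mean of $\hat m_j(x_1,\ldots,x_{j-1},X_{ij})$ over part $j$. The function $\hat m_j$ is independent of this part and, by induction, consistent at every point. By dominated convergence, its average error at these arguments is $o_P(1)$. The general fact with $Z_i=T_j(X_{ij})(m_{j-1}(\mathbf x))$ shows that $\hat m_{j-1}(\mathbf x)$ is consistent.

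Under Assumption 2, $T_j(x_j)=\Gamma(m_{j-1}(\mathbf x),m_j(\mathbf x),\cdot)$. Fix the other coordinates and substitute the estimators. The Lipschitz property of $\Gamma$ gives consistency uniformly in $\nu$. ∎

### B.4 Proof of Proposition 1

Let $\tau_a$ be the piecewise linear map through $(0,0)$, $(1/2,a)$ and $(1,1)$. Take $\mathbf X$ uniform on $[0,1]^2$, $\mu=\mathrm{id}$, and
$$T_1(x)=T_2(x)=\tau_{1/4+x/2},\qquad\varepsilon(v)=v+\xi\min\{(v-1/2)_+,\,1-v\},$$
where $\xi=\pm1/2$ with equal probabilities. All slopes lie in $[1/2,3/2]$, all maps are centered, and $T_j(x)(v)$ is affine in $x$. Thus (C1)–(C6) hold, and $\mu=\mathbb E_\oplus Y$.

For $j=1$, the oracle algorithm of Song and Müller smooths the partial residuals $T_2(X_2)^{-1}\circ Y$. Their conditional mean given $X_1=x$ is
$$g(x)=\Psi\circ T_1(x),\qquad\Psi=\mathbb E\{T_2(X_2)^{-1}\circ\varepsilon\circ T_2(X_2)\}.$$
Put $\bar g=\mathbb Eg(X_1)$. Note that $T_1(1/2)=\mathrm{id}$ and $g(1/2)=\Psi$.

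*The limit of the estimator.* The local Fréchet estimate $\hat g(x)$ is the $L^2$ projection of the local linear smoother onto the convex set of quantile functions. The smoothing weights sum to one and vanish outside an $O(h)$ neighborhood of $x$. With probability tending to one, uniformly in $x$, their absolute values sum to $O(1)$ and their squares sum to $O(1/(nh))$.

The function $g$ is Lipschitz and projection is a contraction. Conditionally on all $X_{i1}$, the expected error of $\hat g(x)$ is therefore $O(h+(nh)^{-1/2})$ at every $x$, including the design points. It follows that $\hat g(1/2)\to\Psi$ and $n^{-1}\sum_i\hat g(X_{i1})\to\bar g$ in $L^2$, in probability.

Both limits are increasing homeomorphisms of $[0,1]$. By monotonicity, the convergence is uniform, as is that of the generalized inverses. The centered estimate of $T_1(1/2)$ thus converges to $\Psi\circ\bar g^{-1}$.

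*The limit is not the identity.* With $a=1/4+X_2/2$, we have $\Psi(1/2)=\mathbb E\,\tau_a^{-1}(\varepsilon(a))$. If $a\le1/2$, the integrand equals $1/2$. If $a>1/2$, then $\varepsilon(a)$ is nondegenerate and symmetric about $a$, and the slope of $\tau_a^{-1}$ increases at $a$. The conditional mean then exceeds $1/2$. Hence $\Psi(1/2)>1/2$.

Suppose that $\bar g=\Psi$. Then $\psi(v)=\Psi(v)-v$ satisfies
$$\psi(v)=\mathbb E\,\psi\big(T_1(X_1)(v)\big).$$
The continuous function $\psi$ has a positive maximum and vanishes at $0$ and $1$. Let $v_0\in(0,1)$ be its largest maximizer. When $X_1>1/2$, we have $T_1(X_1)(v_0)>v_0$, so the right side at $v_0$ is strictly smaller than $\psi(v_0)$. This is a contradiction, and therefore $\Psi\circ\bar g^{-1}\ne\mathrm{id}$. ∎

This model also separates ADOPT from additive Fréchet regression. With $a_j=1/4+x_j/2$, the additive projection of $m(\mathbf x)$ is $\tau_{a_1}+\tau_{a_2}-\mathrm{id}$. It is a quantile function with slope $2a_1+2a_2-1$ at zero, whereas $m(\mathbf x)$ has slope $4a_1a_2$ there. These slopes differ unless $x_1=1/2$ or $x_2=1/2$.
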